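\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{remark}[1][Remark]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\end{trivlist}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title[A sharp growth condition for clustering consistency]{A Sharp Growth Condition for Clustering Consistency in a Nested Poisson--Dirichlet Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The VariScan model clusters the $p$ columns of an $n\times p$ covariate matrix using a Poisson--Dirichlet process with a nested Dirichlet process. Its existing consistency theorem concerns a fixed set of columns and requires $p$ to exceed an unspecified sequence $p_n$. For finite true mixtures whose atom elements have a bounded density, this paper shows that $p_n=n^{18/7+\varepsilon}$ suffices, with no upper limit on $p$, and that exponentially many columns are then clustered correctly at once. The exponent $18/7$ is sharp for this conclusion. Recovery is not monotone in the number of covariates: when $p=n^\gamma$, the posterior probability of the true partition tends to one for $\gamma<2$, to zero for $2<\gamma<5/2$, and to one again for $\gamma>18/7$.
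\end{abstract}

\maketitle

\section{Introduction}

When $p$ covariates are measured on a much smaller number $n$ of subjects, the analysis often begins by grouping similar columns of the covariate matrix. The VariScan procedure of \citet{GB} does this with a nested Bayesian nonparametric mixture. Their main result, Theorem~4.1, states that a fixed set of covariates is asymptotically clustered correctly, provided $p$ exceeds some sequence $p_n$. It leaves three questions open. \textit{(i) Growth:} How large is $p_n$? \textit{(ii) Simultaneity:} How many covariates can be clustered correctly at once? \textit{(iii) Necessity:} Is a lower bound on $p$ needed at all?

We answer these questions for finite true mixtures. The analysis keeps the whole covariate model, including the random discount parameter, the nested Dirichlet process and the two unknown variances.

\subsection{Challenges posed by the nested prior}

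A cluster with $m$ members determines its latent vector to accuracy $m^{-1/2}$ in each coordinate. Once $m\gg n^2$, almost all $n$ coordinates can be told apart. A Dirichlet process, however, produces $n$ distinct values with probability only about $n^{-n}$. The model may therefore prefer to split the cluster in two, take both latent vectors from a small stock of values, and reach the required accuracy with their weighted average. The exponent $18/7$ marks the point beyond which no such arrangement pays.

A different difficulty arises when $p$ is superexponential in $n$. The prior gives positive probability to latent vectors that agree in all or nearly all coordinates. Such duplicates must be excluded by bounds that do not deteriorate as $p$ grows.

\subsection{Existing Bayesian results and limitations}

In fixed dimension, Dirichlet and Pitman--Yor mixtures with fixed parameters are inconsistent for the number of clusters \citep{MH}, although a prior on the Dirichlet mass parameter can restore consistency in some cases \citep{ALRZ}. \citet{RM} show that suitable priors empty the redundant components of a finite mixture. The closest recent work is \citet{Asc}. For a finite true mixture, it proves that a Dirichlet process mixture leaves a polynomially small fraction of the observations outside the leading clusters. That result assumes a fixed dimension, a known kernel and a base measure with a density, so the effects described above cannot occur in it.

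In growing dimension, \citet{CCD} show that the posterior partition of a fixed sample may degenerate, and \citet{YXX} study Gaussian mixtures with sparse centers. Frequentist thresholds for exact recovery are expressed through the separation of the centers \citep{CY}. Our threshold has another source. The centers are far apart throughout, and the failures are caused by the prior.

Section~\ref{S:model} specifies the model, Section~\ref{S:results} states the theorems, and Section~\ref{S:conclusion} concludes. All proofs are in the Appendix.

\section{Covariate clustering model}\label{S:model}

We write the covariate model of \citet{GB} as an infinite mixture.

\medskip\noindent\textbf{Allocation variables.} The weights $w=(w_h)_{h\ge1}$ are the stick-breaking weights of a Poisson--Dirichlet process with fixed mass $\alpha_1>0$ and discount $d\sim\frac12\delta_0+\frac12U(0,1)$. Given $w$, the allocations $\bc=(c_1,\dots,c_p)$ are i.i.d.\ from $w$.

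\medskip\noindent\textbf{Latent vectors.} Let $G=\sum_l\phi_l\delta_{a_l}$ be a Dirichlet process, in stick-breaking order, with fixed mass $\alpha_2$ and normal base distribution $G_*$. Component $h$ has latent vector $u_h\in\R^n$ with entries $u_{ih}=a_{l(i,h)}$, where the \textit{labels} $l(i,h)$ are i.i.d.\ from $\phi$.

\medskip\noindent\textbf{Variances.} The indicators $z_{ih}$ are i.i.d.\ Bernoulli$(\xi)$, and $\xi$ has a beta prior. Put $\sigma_{ih}=\tau$ if $z_{ih}=1$ and $\sigma_{ih}=\tau_1$ otherwise. The prior of $(\tau^2,\tau_1^2)$ is a product of inverse gamma laws restricted to $\tau\ge\tau_*>0$ and $\tau_1\ge\varrho\tau$. Here $\varrho>1$ is an arbitrary constant, which formalizes the original requirement that $\tau_1$ be much the larger.

\medskip
Given $c_j=h$, column $x_j$ has law $\Phi_h=\bigotimes_{i\le n}N(u_{ih},\sigma_{ih}^2)$. We write $\theta$ for all parameters other than $\bc$, put $F_\theta=\sum_hw_h\Phi_h$, and let $\Pi$ be the joint law of $\theta$, $\bc$ and the matrix $\X$.

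\section{Clustering consistency}\label{S:results}

\noindent\textbf{The true model.} We make the following assumptions, in which $K$, $\pi$, $\tau_0$ and $G_0$ do not depend on $n$ or $p$.
\begin{enumerate}[(a)]
\item Given atoms $v=(v_k)$, the columns are i.i.d.\ from $F_v=\sum_{k\le K}\pi_kN(v_k,\tau_0^2I_n)$, where $\tau_0\ge\tau_*$. The true allocations are $c_1^{(0)},\dots,c_p^{(0)}$.
\item The atom elements $v_{ik}$ are i.i.d.\ from a compactly supported distribution $G_0$ with a bounded density.
\item $K$ is finite and every $\pi_k$ is positive.
\end{enumerate}
Let $E_0$ denote expectation under this model. For $\mathcal L\subset\{1,\dots,p\}$, let $\varkappa_{\mathcal L}(\bc)$ be the fraction of pairs in $\mathcal L$ on whose co-clustering $\bc$ and $\bc^{(0)}$ agree. We drop the subscript when $\mathcal L$ contains every covariate, so $\varkappa(\bc)=1$ means that the whole partition is correct.

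\begin{theorem}\label{T:main}
Assume (a)--(c) and fix $\varepsilon>0$. There are $c>0$ and a sequence $\epsilon_n\to0$ such that, for every $p\ge n^{18/7+\varepsilon}$ and every $\mathcal L\subset\{1,\dots,p\}$,
\[
E_0\,\Pi\bigl[\varkappa_{\mathcal L}(\bc)<1\mid\X\bigr]\le\epsilon_n+|\mathcal L|\,e^{-cn}.
\]
In particular, the whole partition is recovered when $n^{18/7+\varepsilon}\le p\le e^{cn/2}$.
\end{theorem}

The proof occupies Sections~\ref{A:main}--\ref{A:large} of the Appendix. The next theorem shows that the exponent cannot be lowered and that assumption (c) cannot be dropped.

\begin{theorem}\label{T:fail}
Assume (a) and (b), and let $p=\lfloor n^\gamma\rfloor$. Then $E_0\,\Pi[\varkappa(\bc)=1\mid\X]\to0$ in each of the following cases:
\begin{enumerate}
\item (c) holds with $K=9$, $G_0$ is uniform on $[0,1]$, and $\frac{18}7-\frac1{100}<\gamma<\frac{18}7$;
\item (c) holds and $2<\gamma<5/2$;
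\item $K=\infty$, $\pi_k=2^{-k}$, and $\gamma>2$.
\end{enumerate}
\end{theorem}

The lower endpoint in case (2) is also sharp.

\begin{theorem}\label{T:small}
Assume (a)--(c) and fix $\varepsilon>0$. If $K<p\le n^{2-\varepsilon}$, then $E_0\,\Pi[\varkappa(\bc)=1\mid\X]\to1$.
\end{theorem}

These two results are proved in Sections~\ref{A:fail} and~\ref{A:small}.

\begin{remark}
The theorem of \citet{GB} is stated for any discrete mixing distribution and any non-atomic, compactly supported $G_0$, so our stronger conclusion uses stronger hypotheses. Sharpness means that $18/7$ is the smallest exponent for which Theorem~\ref{T:main} holds for every true model satisfying (a)--(c). We do not claim that it is necessary for each $K$, or for sets $\mathcal L$ of fixed size.
\end{remark}

Several ingredients have precedents. Lemma~\ref{L:transfer} is a version of the standard argument by tests and prior mass \citep{GV}. Matching the exact power of $p$ in the evidence, as in Section~\ref{A:large}, is the strategy of \citet{RM} and \citet{Asc}; the exponent $(K-1+\alpha_1)/2$ for the weights appears in the latter paper. Lemma~\ref{L:ident} is a quantitative form of strong identifiability \citep{Chen,HN}. The exponent $18/7$ comes from a covering bound and a matching random construction, in the spirit of rate--distortion theory.

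\section{Conclusions}\label{S:conclusion}

For finite true mixtures, the sequence in the VariScan consistency theorem can be taken to be $n^{18/7+\varepsilon}$, and the guarantee extends from finitely many covariates to exponentially many. A lower bound on $p$ is needed because, in an intermediate range, the nested prior rewards splitting true clusters. It remains open whether a fixed set of covariates is clustered correctly in that range, and what the best exponent is for small $K$.

\appendix

\section{Proof of Theorem~\ref{T:main}}\label{A:main}

Throughout, $n$ is large, $\ell=\log p$, and $(x)_m$ is the rising factorial. The constants $C,c>0$ may change from line to line but never depend on $n$ or $p$.

\subsection{Typical atoms}

Split the rows into two halves and pair off the rows within each half. For a half $J$, let $A_J(x,y)$ be the fraction of its pairs that $x$ and $y$ order in the same way, with ties broken by index. For $x\sim N(v_1,\tau_0^2I_n)$, the mean of $A_J(x,v_1)$ over $x$ and $v_1$ is $\frac12+4\varsigma$ for a constant $\varsigma>0$. Put $B_J(y)=\{x:A_J(x,y)\ge\frac12+2\varsigma\}$. There are fewer than $2^n$ such sets. If $x$ has i.i.d.\ continuous coordinates, Hoeffding's inequality gives
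\begin{equation}\label{e:iid}
P\{A_J(x,y)\ge\tfrac12+\varsigma\}\le e^{-cn}\qquad\text{for every }y.
\end{equation}

Let $\iota\in(0,1/10)$ be a constant fixed in Section~\ref{A:moderate}. Let $\V$ be the set of $v$ satisfying condition (V5) of that section and the following conditions, for suitable deterministic $o(\cdot)$ terms.
\begin{enumerate}
\item[(V1)] For $x\sim N(v_{k'},\tau_0^2I_n)$, the mean of $A_J(x,v_k)$ is $\frac12+4\varsigma1\{k=k'\}+o(1)$. For $k\ne k'$, each half has $n/4$ rows with $|v_{ik}-v_{ik'}|\ge c$. Only $o(n)$ of the row pairs have $|v_{ik}-v_{i'k}|\le n^{-1/2}$.
\item[(V2)] Every interval of length $x$ contains at most $C(nx+\log n)$ of the $v_{ik}$. All but $n^{1-\iota/2}$ of them are farther than $n^{-1-\iota}$ from all the others.
\item[(V3)] The $v_{ik}$ are $n^{-3}$-separated. For each $i\ne i'$, so are the $K^2$ sums $v_{ik}+v_{i'k'}$.
\item[(V4)] The empirical law of the $v_{ik}$ is within L\'evy distance $o(1)$ of $G_0$, and the average of $\log(dG_0/dG_*)(v_{ik})$ is at most $\mathrm{KL}(G_0\|G_*)+o(1)$.
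\end{enumerate}
These four conditions hold with probability tending to one. Conditions (V1) and (V4) follow from the law of large numbers. The first part of (V2) follows from Bernstein's inequality, and the rest by counting the expected number of close pairs.

\subsection{Reduction to prior probabilities}

Let $\rho(F,F')$ be the supremum of $|F(A)-F'(A)|$ over all half-spaces $A$ and their intersections with a set $B_J(y)$. Fix $\varepsilon_0>0$. For a large constant $C_0$, put
\begin{gather*}
\Lambda_n=\alpha_2^{-nK}(\alpha_2)_{nK}\,e^{nK\,\mathrm{KL}(G_0\|G_*)}=n^{nK}e^{O(n)},\qquad r_0=\max(p^{-1},e^{-C_0n}p^{-1/2}),\\
e^t=\Lambda_n\,e^{2\varepsilon_0n}\,\ell^{C_0}\,r_0^{-K-\alpha_1},\qquad \eta=C_0\sqrt{t/p}.
\end{gather*}
Call $v$ \textit{compatible} with $\theta$ if $v\in\V$ and $\rho(F_\theta,F_v)\le\eta$.

\begin{lemma}\label{L:transfer}
For any events $\mathcal E_v$ concerning $(\theta,\bc,\X)$,
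\[
E_0\bigl[1_\V\,\Pi(\mathcal E_v\mid\X)\bigr]\le Ce^{-\varepsilon_0n}+e^t\,\Pi(\mathcal E_v\text{ holds for some compatible }v).
\]
\end{lemma}

We may therefore discard events of $\Pi$-probability $O(e^{-2t})$, which we call \textit{negligible}.

\begin{proof}
Lower-case letters denote densities. Let $\bar f$ be the density of $\X$ under $\Pi$, and let $\bar f_0=\int_\V f_v^{\otimes p}\,dG_0^{\otimes nK}(v)$. By the P\'olya urn and (V4), the prior law of $(u_1,\dots,u_K)$ dominates $e^{-o(n)}\Lambda_n^{-1}G_0^{\otimes nK}$ on $\V$. Given $(u_1,\dots,u_K)=v$, impose the following conditions, with $M=\lceil C\ell\rceil$:
\begin{itemize}
\item $d=0$, $|w_k-\pi_k|\le r_0$ for $k<K$, $\sum_{h>K}w_h\le r_0$, and $\sum_{h>M}w_h\le1/p$;
\item $\tau_0\le\tau\le\tau_0+r_0$;
\item for all $i$ and all $h\le M$, $z_{ih}=1$ and $u_{ih}$ equals an entry of $v$.
\end{itemize}
When $d=0$, the density of the first $m$ weights is at least
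\begin{equation}\label{e:gem}
\alpha_1^m(1-w_1-\dots-w_m)^{\alpha_1-1}.
\end{equation}
The last condition has probability $E\xi^{nM}\prod_{s=nK}^{nM-1}s/(\alpha_2+s)$. Together the conditions thus have probability at least $(n\ell)^{-C}r_0^{K+\alpha_1}$.

They imply $\int f_v^2/f_\theta\le1+C/p$. If $r_0=1/p$, this follows by dropping the components $h>K$, because changing $\tau_0$ to $\tau$ costs $O(nr_0^2)$ in $\chi^2$-divergence. Otherwise, let $f^\circ\le f_\theta$ be the sum of the first $M$ terms of $f_\theta$. Then $f^\circ\ge cf_v$, and its latent vectors lie in a fixed cube, so for large $C_0$,
\[
\int\frac{f_v^2}{f_\theta}\le1+\frac1p+C\int\frac{(f_v-f^\circ)^2}{f_v}\le1+\frac1p+r_0^2e^{Cn}\le1+\frac2p.
\]
Average $f_\theta^{\otimes p}$ over these $v$ and $\theta$ to obtain $\tilde f\le e^{t-\varepsilon_0n}\bar f$. Joint convexity gives $\int\bar f_0^2/\tilde f\le C$. By Markov's inequality, $\bar f_0\le e^t\bar f$ outside a set of $\bar f_0$-mass $Ce^{-\varepsilon_0n}$.

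Half-spaces have VC dimension $n+1$. By the VC and bounded-difference inequalities, with a union bound over the sets $B_J(y)$, the empirical law of $p$ draws from any $F$ is within $\eta/2$ of $F$ in $\rho$, except with probability $e^{-2t}$. Apply this under $F_v$, change measure from $\bar f_0$ to $\bar f$, and apply it again under $F_\theta$.
\end{proof}

\subsection{From parameters to allocations}

Put $\delta_1=p^{-1/4}+e^{-c_0n}$ for a small $c_0>0$. Say that $\theta$ \textit{matches} $v$ if there are distinct components $h_1,\dots,h_K$ with
\begin{equation}\label{e:match}
w_{h_k}\ge\pi_k-\delta_1,\qquad\|u_{h_k}-v_k\|\le\delta_1,\qquad\max_i|\sigma_{ih_k}-\tau_0|\le\delta_1.
\end{equation}

\begin{proposition}\label{P:match}
If $p\ge n^{18/7+\varepsilon}$, then $E_0[1_\V\,\Pi(\theta\text{ does not match }v\mid\X)]\le e^{-cn}$.
\end{proposition}

We prove the proposition in the next two sections and deduce the theorem here. When $\theta$ matches $v$, \textit{flag} column $j$ if, for some $k$, both $c_j\ne h_k$ and $A_J(x_j,u_{h_k})\ge\frac12+\varsigma$, where $J$ is the first half. By (V1), $A_J(\cdot,u_{h_k})=A_J(\cdot,v_k)+o(1)$ uniformly. Moreover, a column of true cluster $k$ lies in $B_J(v_k)$ with probability at least $1-e^{-cn}$. If it does and is unflagged, then $c_j=h_k$. It therefore suffices to bound the expected posterior probability that $j$ is flagged by $e^{-cn}$, and to sum over $j\in\mathcal L$.

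Given $w$, there are $O(1)$ candidates for $(h_1,\dots,h_K)$. If a candidate satisfies \eqref{e:match} for some $v\in\V$, a column drawn from any $\Phi_{h_k}$ is flagged with probability at most $e^{-cn}$, by (V1) and Hoeffding's inequality. Let $\kappa_1>0$ be a small constant.

\textit{Case $\ell\le\kappa_1n$.} Given $G$, $\xi$, the variances and the candidate components, a column allocated to any other component has i.i.d.\ coordinates. By \eqref{e:iid}, it too is flagged with probability at most $e^{-cn}$.

Since $\delta_1\le2n^{-9/14}$, (V2) and \eqref{e:match} imply that all but $n^{1-c}$ of the $nK$ entries $u_{ih_k}$ are new draws in the urn. Such tie patterns have total probability at most $e^{o(n)}\alpha_2^{nK}/(\alpha_2)_{nK}$. The new draws are i.i.d.\ from $G_*$, and by (V4) their empirical law must be within $o(1)$ of $G_0$. By Sanov's theorem and lower semicontinuity of relative entropy, the candidate satisfies \eqref{e:match} for some $v\in\V$ with probability at most $e^{o(n)}/\Lambda_n$. Lemma~\ref{L:transfer} now gives the bound
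\[
Ce^{-\varepsilon_0n}+\exp\{2\varepsilon_0n+(K+\alpha_1)\kappa_1n-cn+o(n)\},
\]
where $c$ depends only on $\varsigma$. This is exponentially small when $\varepsilon_0$ and $\kappa_1$ are small.

\textit{Case $\ell>\kappa_1n$.} Now $\delta_1$ and $\eta$ are exponentially small. Given $\theta$, the columns are flagged independently, each with probability at most $K\delta_1+e^{-cn}$. Outside a negligible event, the flagged fraction exceeds this by at most $\eta$. By Lemma~\ref{L:transfer}, its expected posterior mean is at most $e^{-cn}$. The columns are exchangeable, so the same bound holds for each $j$. \qed

\section{Proof of Proposition~\ref{P:match} for moderate $p$}\label{A:moderate}

Assume $\ell\le\kappa n\log n$, where $\kappa\in(0,1)$ is chosen at the end of this section. Then $t=O(n\log n)$.

\subsection{Structure of a compatible mixture}

A \textit{cell} is a pair $(k,J)$ consisting of a true cluster and a half. In this cell, component $h$ has \textit{effective weight} $\tilde w_h=w_h\Phi_h(B_{J^c}(v_k))$. Thus one half selects the cluster, while the other half remains exactly Gaussian. For a small $c'>0$, put $\delta=\eta+e^{-c'n/2}$ and $\delta_*=\delta\log^C(1/\delta)$. If $v$ is compatible and $\ba$ is supported on $J$, then the measures
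\begin{equation}\label{e:proj}
\sum_h\tilde w_h\,N\Bigl(\langle\ba,u_h-v_k\rangle,\sum_i\ba_i^2\sigma_{ih}^2\Bigr)\quad\text{and}\quad\pi_kN(0,\tau_0^2\|\ba\|^2)
\end{equation}
have distribution functions within $O(\delta)$ of each other.

\begin{lemma}\label{L:structure}
There is $H=O(\log n)$ such that, outside a negligible event, the following holds for every compatible $v$ and every cell $(k,J)$. There are a set $J'\subset J$ omitting at most $H$ rows and a nonempty set $U$ of at most $H$ components, each with $w_h\ge e^{-n}$, such that
\[
\sum_{h\notin U}\tilde w_h\le\delta_*,\qquad\Bigl\|\sum_{h\in U}\tilde w_h\Delta_h\Bigr\|\le\delta_*,\qquad\|\Delta_h\|^2\le\min(1,\delta_*/\tilde w_h)\quad(h\in U),
\]
where $\Delta_h$ is the restriction of $u_h-v_k$ to $J'$.
\end{lemma}

\begin{proof}
Fix a set $B=B_{J^c}(y)$. Given $w$, $G$, $\xi$ and the variances, the $\Phi_h(B)$ are i.i.d., with mean at most $e^{-2c'n}$ by \eqref{e:iid}. Hence at least $H$ of the numbers $w_h\Phi_h(B)$ exceed $e^{-c'n}$ with probability at most $e^{-c'nH}$. The sum $Z$ of the other numbers satisfies $E\exp(e^{c'n}Z)\le2$. A union bound over $B$ shows that, outside a negligible event, at most $H$ effective weights exceed $e^{-c'n}$ and the rest sum to at most $\delta$. Discard the rest.

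Write $\tilde O$ for bounds up to powers of $\log(1/\delta)$, and note that $H=\tilde O(1)$. Truncation and integration by parts in \eqref{e:proj} give, for $\|\ba\|\le1$,
\begin{equation}\label{e:cf}
\sum_h\tilde w_h\,e^{\mathrm i\langle\ba,u_h-v_k\rangle-\omega_h(\ba)/2}=\pi_k+\tilde O(\delta),\qquad\omega_h(\ba)=\sum_i\ba_i^2(\sigma_{ih}^2-\tau_0^2).
\end{equation}
Any $H+1$ rows support a unit vector $\ba$ orthogonal to every remaining $u_h-v_k$. Using \eqref{e:cf} at $0$, $\ba/\sqrt2$ and $\ba$, we obtain
\begin{equation}\label{e:var}
\sum_h\tilde w_h\bigl(e^{-\omega_h(\ba)/4}-1\bigr)^2=\tilde O(\delta).
\end{equation}

The heaviest component has $\tilde w_h\ge c/H$ and uses one value $\sigma\in\{\tau,\tau_1\}$ on more than $H$ rows. Thus $|\sigma^2-\tau_0^2|=\tilde O(\sqrt\delta)$. The other variance differs from $\sigma^2$ by at least $(\varrho^2-1)\tau_*^2$. Given any $H+1$ rows, let $i$ be the one at which $|\ba_i|$ is largest. Every component with $\sigma_{ih}\ne\sigma$ then has $|\omega_h(\ba)|\ge c/H$, so $\tilde w_h=\tilde O(\delta)$ by \eqref{e:var}. Consequently all rows of $J$ but at most $H$ have this last property. Let $J'$ consist of them, and discard the components with $\sigma_{ih}\ne\sigma$ somewhere on $J'$. This removes effective weight $\tilde O(\delta)$.

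An orthogonal unit vector supported on $J'$ now gives $|\sigma^2-\tau_0^2|=\tilde O(\delta)$ in \eqref{e:cf}. Hence $\sum_h\tilde w_he^{\mathrm i\langle\ba,\Delta_h\rangle}=\pi_k+\tilde O(\delta)$ whenever $\|\ba\|\le1$. The real part at $\ba=\Delta_h/\max(\|\Delta_h\|,\|\Delta_h\|^2)$ gives $\tilde w_h\min(1,\|\Delta_h\|^2)=\tilde O(\delta)$. Let $U$ consist of the remaining components with $\|\Delta_h\|\le1$. The imaginary part, with $|\sin x-x|\le x^2$, gives the bound on $\sum_U\tilde w_h\Delta_h$.
\end{proof}

Call a member of $U$ with the largest effective weight the \textit{leader} of the cell, and the other members \textit{satellites}.

Suppose that no cell has a satellite. Taking coordinate vectors in \eqref{e:proj} shows that the leader of $(k,J)$ has $|u_{ih}-v_{ik}|+|\sigma_{ih}-\tau_0|=O(\delta_*)$ on all of $J$. Then $\Phi_h(B_J(v_k))\to1$, so this component also leads $(k,J^c)$. Since $\sqrt H\delta_*=o(\delta_1)$ when $c_0<c'/2$, the parameter $\theta$ matches $v$. It remains to exclude satellites.

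\subsection{A covering bound}

Fix $b\in(2/7,1/3)$ with $b<2/7+\varepsilon/2$. Then $\delta_*\le n^{-1/2-b}$.

Let $\mathcal D$ be a set of at most $2nK$ points of $n^{-1-b}\mathbb Z$, within distance $2$ of the support of $G_0$. Let $y,e\in[0,1]$ be multiples of $1/\log n$, and let $s\in[0,1]$ be a multiple of $n^{-2}$. Consider the following sets, each carrying an \textit{index} $r$:
\begin{itemize}
\item $\R$, with index $0$;
\item the $n^{-1-y+\iota}$-neighborhood of $\mathcal D$, with index $y$;
\item the $n^{-1-b+\iota}$-neighborhood of the points $(1-s)x+sx'$, with index $b+e-1$. Here $x,x'\in\mathcal D$, $|x-x'|\le n^{-e+\iota}$, and at most $n^{1-e+2\iota}$ points of $\mathcal D$ lie within $n^{-e+\iota}$ of $x$.
\end{itemize}
A set of index $r$ has $G_0$-probability at most $Cn^{-r+3\iota}$. The last condition defining $\V$ is the following.
\begin{enumerate}
\item[(V5)] For every $\mathcal D$, if each cell is assigned one of these sets containing all but $n/\log n$ of the cell's values $v_{ik}$, then $b|\mathcal D|\ge\frac n2\sum_{\rm cells}r-4K\iota n$.
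\end{enumerate}
A fixed assignment has the containment property with probability at most $e^{O(n)}n^{-(n/2)\sum r+3K\iota n}$. There are at most $e^{O(n)}n^{bD}$ sets $\mathcal D$ of size $D$, and polynomially many assignments for each. Thus (V5) fails with probability at most $e^{O(n)}n^{-K\iota n}\to0$.

\subsection{The prior cost of satellites}

Suppose there are $m\ge1$ satellites in all. For each, define $e_h$ by
\[
n^{1-2e_h}=\min(1,n^{-1/2-b}/\tilde w_h),\qquad\text{so that}\quad \tfrac12\le e_h\le\tfrac{11}{12}.
\]
For a cell, let $e$ be the largest of its $e_h$, or $1/2$ if it has no satellite, and put $y=b+\frac12-e$. Rounding exponents to multiples of $1/\log n$ changes only constants.

By Lemma~\ref{L:structure}, satellite $h$ and its leader are both within $n^{1/2-e_h}$ of $v_k$ on $J'$. Also $\tilde w_h\|\Delta_h\|\le n^{-1-b+e_h}$, so the leader is within $CH^2n^{-1/2-y}$ of $v_k$. By Markov's inequality, we may delete $O(n/\log^2n)$ rows from each cell so that, in every retained row and up to powers of $\log n$:
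\begin{enumerate}[(i)]
\item satellite $h$ and the leader are within $n^{-e_h}$ of $v_{ik}$;
\item the $\tilde w$-weighted average over $U$ is within $n^{-1-b}$ of $v_{ik}$;
\item the leader is within $n^{-1-y}$ of $v_{ik}$.
\end{enumerate}
By (V1), different cells involve different pairs $(i,h)$. Let $S\le Cn(K+m)$ be the total number of retained entries $u_{ih}$, and let $D$ be the number of distinct values among them.

\textit{Step 1: a deterministic inequality.} By (iii) and (V2),
\begin{equation}\label{e:D1}
D\ge\tfrac n2\,\#\{\text{cells with }y>2\iota\}-o(n).
\end{equation}
Give a cell the index $r=y=b$ if it has no satellite, $r=\max(y,b+e-1)$ if it has one, and $r=0$ if it has more. Then
\begin{equation}\label{e:D2}
bD\ge\tfrac n2\textstyle\sum_{\rm cells}r-4K\iota n-o(n).
\end{equation}
If $D>2nK$, this holds because $r\le b$. Otherwise, round the $D$ values to the lattice and apply (V5), using (i)--(iii). The restriction on the number of points near $x$ removes only $O(n^{1-\iota})$ rows. Indeed, by (V2), each point of $\mathcal D$ is within $n^{-e+\iota}$ of the leader's entry in $O(n^{1-e+\iota})$ rows.

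Because $7b>2$, we can choose $\mu\in(1,3)$ with $b+\frac12+\mu(2b-\frac12)>1$. Put $\lambda=1-\mu b>0$, and give each cell the score
\[
\sum_{\rm satellites}e_h+\lambda1\{y>2\iota\}+\mu r.
\]
\begin{itemize}
\item With no satellite, the score is $1$.
\item With one satellite and $y>2\iota$, it equals $1+e+\mu\max(\frac12-e,e-1)\ge\frac74-\frac\mu4>1$.
\item With one satellite and $y\le2\iota$, it is at least $b+\frac12+\mu(2b-\frac12)-8\iota$.
\item With $j\ge2$ satellites, it is at least $j/2+\min(\lambda,b-2\iota)$.
\end{itemize}
Thus, for small $\iota$, a cell with $j$ satellites scores at least $1+c''j$, where $c''>0$ does not depend on $\iota$. Adding $\lambda$ times \eqref{e:D1} to $\mu$ times \eqref{e:D2} yields
\begin{equation}\label{e:score}
D+\tfrac n2\textstyle\sum_he_h\ge nK+c''mn/2-13K\iota n.
\end{equation}

\textit{Step 2: the urn.} Condition on $w$. Fix the sets $U$, their leaders, the retained rows, the rounded exponents, and which entries are new draws when the leaders are revealed first. Since $w_h\ge e^{-n}$ on $U$, there are at most $C^{n(K+m)}$ choices.

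At step $s$, require the entry to be new or repeated as prescribed. For satellite $h$, require it also to lie within $n^{-e_h+\iota}$ of its leader's entry. The conditional probability $P_s$ of this requirement satisfies
\[
P_s\le\frac{C\,S^{1\{\text{repeated}\}}\,\zeta_s}{\alpha_2+s-1}.
\]
Here $\zeta_s=1$ for a leader. For a satellite, $\zeta_s=n^{-e_h+\iota}+N_s/S$, where $N_s$ counts the earlier entries in the required interval.

On the event of interest, (i) and (V2) show that the $N_s$ belonging to satellite $h$ sum to at most $CSn^{1-e_h+\iota}$. The arithmetic--geometric mean inequality and the bound $(\alpha_2)_S\ge(cS)^S$ then give
\begin{equation}\label{e:urn}
\prod_sP_s\le C^{n(K+m)}\,n^{-D-(n/2)\sum_he_h+\iota nm}.
\end{equation}
The product of the indicators of the requirements, divided by $\prod_sP_s$, has mean at most one. Hence the right side of \eqref{e:urn} also bounds the probability of the event.

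Choose $\iota$ small relative to $c''/K$, insert \eqref{e:score}, and sum over all choices and all $m\ge1$. Outside the negligible event, a satellite occurs for some compatible $v$ with probability at most $n^{-nK-cn}$, where $c$ does not depend on $\kappa$. Since $e^t\le n^{nK}e^{Cn}p^{K+\alpha_1}$, Lemma~\ref{L:transfer} completes the proof once $\kappa<c/(K+\alpha_1)$. \qed

\section{Proof of Proposition~\ref{P:match} for large $p$}\label{A:large}

Assume $\ell>\kappa n\log n$. Then
\[
t=O(\ell),\qquad\eta=p^{-1/2+o(1)},\qquad e^t=n^{nK}p^{(K+\alpha_1)/2+o(1)}.
\]
An event of probability $p^{-A}$ is negligible if the constant $A$ is large enough. In this section $\varepsilon$ denotes a new small constant.

Let $N=\lceil\ell^2\rceil$, and note that $(2N)^{nK}\le p^C$. Outside a negligible event, $|a_l|\le\ell$ for all $l\le N$, and in each row the components with labels above $N$ have total weight at most $1/p$. The latter follows from Markov's inequality, since this weight has mean $(\alpha_2/(1+\alpha_2))^N$.

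\subsection{Identifying the rows}

We regard a normal mixture as a measure on pairs (mean, variance), and write $\|\cdot\|_{BL}$ for the bounded Lipschitz norm.

\begin{lemma}\label{L:ident}
Fix $R$ and $\bar\sigma$. There is $C$ such that the following holds for all small $\zeta$. Let $\nu,\nu'$ be sub-probability measures on $[-1/\zeta,1/\zeta]\times[\tau_*^2,\bar\sigma^2]$, with at most $R$ atoms each. Suppose the atoms of $\nu$ are $\zeta$-separated, and each has at most one atom of $\nu'$ at distance less than $\zeta/3$. Then $\|\nu-\nu'\|_{BL}\le\zeta^{-C}\Delta$, where $\Delta$ is the largest difference between the moments of orders $0,\dots,C$ of the two normal mixtures.
\end{lemma}

\begin{proof}
Write $\nu'-\nu$ as a linear combination of three kinds of terms: the masses $\delta_x$ at atoms of $\nu$, the quotients $(\delta_{x'}-\delta_x)/|x'-x|$ for nearby atoms $x'$ of $\nu'$, and the masses at the other atoms of $\nu'$. The last two kinds have nonnegative coefficients. The sum $\Sigma$ of the absolute coefficients bounds $\|\nu-\nu'\|_{BL}$.

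Fix $\zeta$ and normalize so that $\Sigma=1$. By separation and nonnegativity, every limit of such combinations is a nonzero combination of point masses and their first derivatives. Its moment generating function has the form $\sum_jP_j(s)\exp(x_js+\sigma_j^2s^2/2)$, with at most $2R$ distinct exponents and polynomials $P_j$ of degree at most two. It is therefore not identically zero.

The Taylor coefficients of such a function are polynomials in its parameters. By Hilbert's basis theorem, they all vanish if the first $C$ do, where $C$ depends only on $R$. Compactness now gives $\inf\Delta/\Sigma>0$. This infimum is a positive semialgebraic function of $\zeta$, so it is bounded below by a power of $\zeta$ near zero \citep[Section~2.6]{BCR}.
\end{proof}

For mixtures with means at most $\ell$ in absolute value and bounded variances, Kolmogorov distance $x$ implies $\Delta\le\ell^C(x+1/p)$, by integration by parts. We use this without further comment.

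\begin{lemma}\label{L:rows}
For $0<\varepsilon\le1/36$ there is $\chi>0$ such that, outside a negligible event, the following holds for every compatible $v$. Let $I$ be the set of rows in which no $v_{ik}$ is within $p^{-\chi}$ of two of $a_1,\dots,a_N$. Then $n-|I|=O(1)$. Moreover, there are $\sigma\in\{\tau,\tau_1\}$ and distinct labels $l_{ik}\le N$, for $i\in I$ and $k\le K$, with
\[
|\sigma-\tau_0|,\quad|a_{l_{ik}}-v_{ik}|,\quad|W_k-\pi_k|\ \le\ \eta_\varepsilon:=p^{-1/2+9\varepsilon}.
\]
Here $W_k$ is the total weight of the components with $l(i,h)=l_{ik}$ and $\sigma_{ih}=\sigma$ for all $i\in I$.
\end{lemma}

\begin{proof}
Fix a row $i$. Under compatibility, its marginal gives mass at most $p^{-1/2+o(1)}$ to $\{|x|>\tau_0\sqrt\ell\}$. A normal law with standard deviation above $\bar\sigma$ gives this set mass at least $p^{-\tau_0^2/(2\bar\sigma^2)-o(1)}$. For a large constant $\bar\sigma$, such components therefore have total weight at most $p^{-1/2+\varepsilon}$. Discard them and the labels above $N$. Call a label \textit{heavy} if its remaining weight in this row exceeds $p^{-1/2+3\varepsilon}$.

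We first show that the number of heavy labels is bounded. Condition on everything except the locations $a_l$, and replace $(v_{ik})_k$ by one of $O(p^K)$ points of a $1/p$-net. Suppose there are $R$ heavy labels. Let $R_0<R$, and put $\zeta=p^{-\varepsilon/(2C)}$, where $C$ is the constant of Lemma~\ref{L:ident} for $2R_0$ atoms. Except with probability $O(\zeta^{R-R_0})$, some $R_0$ of the $R$ labels have $\zeta$-separated locations.

Fix such a subset and condition on all other locations. Consider two $\zeta$-separated placements of the subset that are both compatible with the net point. Their contributions to the row marginal are within $O(p^{-1/2+\varepsilon})$ in Kolmogorov distance. By Lemma~\ref{L:ident}, their mixing measures are within $p^{-1/2+2\varepsilon}$. Every location of the second placement is thus within $2p^{-\varepsilon}$ of a location of the first. The set of compatible placements therefore has probability $O(p^{-\varepsilon R_0})$. Choosing $R_0$ and then $R$ large makes the union over rows and net points negligible.

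Each row marginal is now within $O(Np^{-1/2+3\varepsilon})$ of a mixture with at most $2R$ terms. For $i\in I$, compare it with the true marginal using Lemma~\ref{L:ident}, with $\zeta=p^{-\chi}$ and $\chi\le\varepsilon$ small. The bounded Lipschitz distance is at most $p^{-1/2+5\varepsilon}$. Hence each $(v_{ik},\tau_0^2)$ has exactly one nearby term, whose location, variance and weight are correct to within $p^{-1/2+7\varepsilon}$. This defines $l_{ik}$. These labels are distinct by (V3), and the variance is the same throughout because $\tau_1\ge\varrho\tau$.

For $i\ne i'$ in $I$, let $W_{kk'}$ be the weight of the components using $l_{ik}$ and $l_{i'k'}$. Apply Lemma~\ref{L:ident} to the law of $(x_i+x_{i'})/\sqrt2$, with $\zeta=n^{-4}$, as (V3) permits. This gives $|W_{kk'}-\pi_k1\{k=k'\}|\le p^{-1/2+8\varepsilon}$. Summing over $i'$ yields the bound on $W_k$.

Finally, by (V3), $j$ rows outside $I$ produce $j$ disjoint pairs of locations within $2p^{-\chi}$ of each other. This has probability at most $(CN^2p^{-\chi})^j$, which is negligible for a large constant $j$.
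\end{proof}

\subsection{Near duplicates}

Let $\chi_1$ be the value of $\chi$ for $\varepsilon=1/36$. Let $\mathcal C$ be the event that two of $a_1,\dots,a_N$ are within $2p^{-\chi_1}$ of each other, so that $\Pi(\mathcal C)\le p^{-\chi_1+o(1)}$.

For a smaller $\varepsilon$, let $\mathcal E$ be the event that there exist a set $I$ omitting $O(1)$ rows, a value $\sigma\in\{\tau,\tau_1\}$ and distinct labels $l_{ik}\le N$ satisfying the bounds on $\sigma$ and $W_k$ in Lemma~\ref{L:rows}. It does not involve the locations, so it is independent of $\mathcal C$. We claim that
\begin{equation}\label{e:sharp}
\Pi(\mathcal E)\le n^{-nK}p^{-(K+\alpha_1)/2+O(\varepsilon)},
\end{equation}
with an implied constant depending only on $K$ and $\alpha_1$.

The condition on $\sigma$ has probability $O(\eta_\varepsilon)$. For the weights, fix $I$, the labels and the value of $z$, and condition on $\phi$, $\xi$ and $d$. Each component independently belongs to the class defining $W_k$, with probability
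\[
\beta_k\le\prod_{i\in I}\phi_{l_{ik}}\le|I|^{-|I|}.
\]
By Hoeffding's inequality, components lighter than $p^{-\varepsilon}$ contribute less than $\pi_k/2$ to $W_k$, except with probability $\exp(-cp^\varepsilon)$. So we may suppose that each class contains a heavier component.

Draw $K$ components from $w$. With probability at least $p^{-K\varepsilon}$, the $k$th draw is such a component of class $k$, for every $k$. On the other hand, the draws are distinct and fall in the respective classes with probability at most $\prod_k\beta_k$. Given this latter event, their weights and the remaining mass are Dirichlet$(1-d,\dots,1-d,\alpha_1+Kd)$, independently of the normalized remaining weights \citep[Corollary~20]{Pit}.

The relative weights of the $K$ draws are thus independent of all other weights. Where they all exceed $p^{-\varepsilon}$, their density is at most $Cp^{K\varepsilon}$, uniformly in $d$. The total weight of the draws is at least $p^{-\varepsilon}$. Given the other weights and classes, the constraints on $W_1,\dots,W_{K-1}$ therefore have probability at most $\eta_\varepsilon^{K-1}p^{O(\varepsilon)}$.

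In addition, the weight outside the classes must be at most $K\eta_\varepsilon$. If so, $\lfloor1/(2K\eta_\varepsilon)\rfloor$ further draws all fall in the classes with probability at least $1/2$. The $s$th further draw opens a new component outside the classes with conditional probability at least $(1-\sum_k\beta_k)\alpha_1/(\alpha_1+K+s)$. This requirement thus has probability at most $C\eta_\varepsilon^{\alpha_1-o(1)}$.

Finally, the expected sum of $\prod_k\beta_k$ over distinct labels is at most the probability that $K|I|$ urn draws are distinct, which is $n^{-nK}e^{O(n)}$. Multiplying the bounds proves \eqref{e:sharp}.

For small $\varepsilon$, we obtain $e^t\Pi(\mathcal C\cap\mathcal E)\le p^{-\chi_1/2}$. By Lemma~\ref{L:transfer}, we may assume that $\mathcal C$ fails. Lemma~\ref{L:rows} with $\varepsilon=1/36$ then holds with $I=\{1,\dots,n\}$ and accuracy $p^{-1/4}$.

\subsection{Exact duplicates}

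The \textit{type} of a component is its vector of labels and indicators. We have found $K$ accurate types, with total weights $W_k$ and probabilities $\beta_k\le n^{-n}$. It remains to show that each is dominated by a single component.

By \citet[Proposition~21]{PY}, the weights can be represented, up to order, as the normalized points $\Gamma_h$ of a Poisson process with intensity $\vartheta x^{-1-d}e^{-x}dx$. Here $\vartheta$ is random, and the total mass $T$ is gamma$(\alpha_1)$. For $d=0$, take $\vartheta=\alpha_1$. Put $Y=\vartheta T^{-d}/(1-d)$.

We first show that $Y\le C$ outside a negligible event. We may assume $e^{-\ell^2}\le T\le\ell^2$. Condition on $d,\vartheta,\phi,\xi$. Fix the $K$ types and a dyadic number $T_0$, which is to satisfy $T_0\le T\le2T_0$. There are at most $p^C$ choices. Put $Y_0=\vartheta T_0^{-d}/(1-d)\ge Y$ and $x_0=p^{-1/5}T_0$. The mass outside the $K$ types must be at most $x_0$. By its Laplace transform, this has probability at most $e^{1-\Psi/2}$, where
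\[
\Psi=\vartheta\int_0^{p^{1/6}x_0}(1-e^{-x/x_0})x^{-1-d}e^{-x}dx\ge cY_0\bigl\{p^{d/5}+(1-d)\ell\bigr\}\ge cY_0\ell.
\]
The union of these events over the choices with $Y_0>C$ is negligible when $C$ is large.

Let $\mathcal G$ be generated by $d,\vartheta,\phi,(a_l),\xi,\tau,\tau_1$ and the total masses of all types. The likelihood is $\mathcal G$-measurable, so the prior and posterior have the same conditional law given $\mathcal G$. The properties of the $K$ types and the bound on $Y$ are also $\mathcal G$-measurable.

Different types form independent Poisson processes. Let $T_k$ be the mass of type $k$. For $F\ge0$, with sums taken over this type, the Mecke formula gives
\begin{align*}
E\Bigl[F(T_k)\sum_{h\ne h'}\Gamma_h\Gamma_{h'}\Bigr]&=(\beta_k\vartheta)^2\,\mathrm B(1-d,1-d)\int_0^\infty x^{1-2d}e^{-x}EF(T_k+x)\,dx\\
&=\beta_k\vartheta\,\mathrm B(1-d,1-d)\,E\Bigl[F(T_k)\sum_h\Gamma_h^{2-d}\Bigr].
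\end{align*}
Since $\mathrm B(1-d,1-d)\le2/(1-d)$ and $\sum_h\Gamma_h^{2-d}\le T_k^{2-d}$,
\[
E\Bigl[1-\max_h\frac{\Gamma_h}{T_k}\Bigm|\mathcal G\Bigr]\le E\Bigl[\sum_{h\ne h'}\frac{\Gamma_h\Gamma_{h'}}{T_k^2}\Bigm|\mathcal G\Bigr]\le\frac{2\beta_kY}{W_k}\le Cn^{-n}.
\]
By Markov's inequality, each type contains a component of weight at least $W_k-e^{-n}$, except with posterior probability $e^{-n}$. Since $\sqrt n\,p^{-1/4}\le e^{-n}$, this gives \eqref{e:match}. \qed

\section{Proof of Theorem~\ref{T:fail}}\label{A:fail}

Condition on the true allocations. With probability tending to one, there are $q=O(\log n)$ occupied clusters. Write their sizes as $m_k=n^{g_k}$. Given numbers $s_k\in[0,\frac12]$, say that vectors $u_k,u_k'$ \textit{represent} $v$ if, for all $k$,
\begin{equation}\label{e:rep}
\begin{gathered}
\|(1-s_k)u_k+s_ku_k'-v_k\|_\infty\le Cm_k^{-1/2},\\
\|u_k'-u_k\|\le1,\qquad s_k\|u_k'-u_k\|^2\le C\sqrt{n/m_k}.
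\end{gathered}
\end{equation}
We omit $u_k'$ when $s_k=0$, and allow $s_k>0$ only when $m_k\ge n^2$.

\begin{lemma}\label{L:compare}
Suppose that, with probability tending to one over $v$, the prior probability that the first latent vectors of $\theta$ represent $v$ is at least $n^{-nQ}$. Then, for every $\iota>0$,
\[
\frac{\log\Pi[\varkappa(\bc)=1\mid\X]}{n\log n}\le Q-\sum_k\frac{g_k}2-\#\{k:g_k\ge2+\iota\}+o_P(q).
\]
\end{lemma}

\begin{proof}
Let $L_v$ be the density of $\X$ given $v$ and the true allocations, and put $Z=\prod_k(m_k/p)^{m_k}$.

\textit{Denominator.} Take $\tau_0=1$ in this display only, and let $\varphi_u$ be the $N(u,I_n)$ density. For $f=(1-s)\varphi_u+s\varphi_{u'}\ge\varphi_u/2$, the Hermite expansion gives
\[
\mathrm{KL}(\varphi_v\|f)\le2\int\frac{(\varphi_v-f)^2}{\varphi_u}=2\sum_{j\ge1}\frac{\|(v-u)^{\otimes j}-s(u'-u)^{\otimes j}\|^2}{j!}.
\]
Under \eqref{e:rep} with $s_k>0$, this is $O(n/m_k)$. The same bound on the divergence is immediate when $s_k=0$.

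Require that the representing components have all $z_{ih}=1$, and that $\tau_0\le\tau\le\tau_0+1/p$. Require also that their weights be at least $(1-1/p)$ times $(1-s_k)m_k/p$ and $s_km_k/p$. By \eqref{e:gem}, this has probability $p^{-O(q)}$. For each column, keep only the terms of $f_\theta$ that represent its true cluster. The divergences sum to $O(nq)$, so Jensen's and Markov's inequalities give
\[
\bar f(\X)\ge Z\,L_v(\X)\,n^{-nQ}e^{-O_P(nq)}.
\]

\textit{Numerator.} By exchangeability, the true partition has prior probability at most $q!\prod_km_k!/p!\le Zp^{O(q)}$. Let $\bar f_1$ be the density of $\X$ under $\Pi$ given this partition. Call a cluster large if $g_k\ge2+\iota$, and let $q_2$ be the number of large clusters.

Let $\mathcal A$ be the event that every row of every large cluster has sample variance at most $2\tau_0^2$, and that all but $n/\log n$ of the corresponding means $\bar x_{ik}$ are $n^{-1-\iota/4}$-separated. Let $\mathcal A'$ be the event $\sum_km_k\|\bar x_k-v_k\|^2\le2\tau_0^2nq$. Both have true probability tending to one. Given $\X$, the event $\mathcal A'$ confines $v$ to an ellipsoid of volume at most $C^{nq}\prod_km_k^{-n/2}$. Hence
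\[
E_0\bigl[1_{\mathcal A\cap\mathcal A'}\,\bar f_1/L_v\bigr]\le C^{nq}\prod_km_k^{-n/2}\int_{\mathcal A}\bar f_1.
\]
Under the model, a row of a large cluster with $\sigma_{ik}>2\tau_0$ has sample variance at most $2\tau_0^2$ with probability at most $e^{-cn^2}$. More than $n/\log n$ standardized errors of the means exceed $n^{\iota/8}$ with probability at most $\exp(-n^{1+c})$. Apart from these events, $\mathcal A$ forces $nq_2-o(n)$ distinct urn values. Thus $\int_{\mathcal A}\bar f_1\le C^{nq}n^{-nq_2+o(n)}$. Markov's inequality finishes the proof.
\end{proof}

We call $Q$ the \textit{cost} of a representation. An urn pattern on $S$ entries with multiplicities $n_l$ has probability at least $C^{-S}\prod_l(n_l/S)^{n_l}$. By Jensen's inequality, and up to a total error $o(q)$, costs can be added as follows:
\begin{itemize}
\item a latent vector whose entries lie among $O(n^x)$ prescribed values costs $x$;
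\item placing $n$ distinct values, each to within $n^{-x}$, costs $x$;
\item placing $o(n)$ values to polynomial accuracy, or altering $o(n)$ entries, costs nothing.
\end{itemize}

\subsection{Cases (2) and (3)}

If $g_k\le2-\iota$, round $v_k$ to a grid of mesh $m_k^{-1/2}$, at cost $g_k/2$.

If $2+\iota\le g_k\le\frac52-\iota$, put $N=\lceil(m_k\sqrt n)^{1/3}\rceil\le n^{1-c}$ and $1/s_k=\lceil\sqrt{m_k}/N\rceil$. Round $v_k$ down to $N^{-1}\mathbb Z$ to obtain $u_k$. Choose each entry of $u_k'-u_k$ in $N^{-1}\mathbb Z\cap[0,1/(s_kN)]$ so that the weighted average is within $s_k/N$ of $v_k$. Then \eqref{e:rep} holds, at cost $(2g_k+1)/3\le g_k/2+3/4$.

For any other cluster, use $n$ new values, at cost $g_k/2+1$. The bound of Lemma~\ref{L:compare} is then at most
\[
\#\{k:|g_k-2|<\iota\}-\tfrac14\#\{k:2+\iota\le g_k\le\tfrac52-\iota\}+o_P(q).
\]
For small $\iota$, this is $-K/4+o_P(1)$ in case (2). In case (3), $m_k\sim p2^{-k}$ uniformly over clusters of size at least $n$. The first count is then $O(\iota\log n)$, while the second is at least $c\log n$. The bound is again negative for small $\iota$.

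\subsection{Case (1)}

Write $\gamma=18/7-2\varepsilon$, where $0<\varepsilon<1/200$, and put
\[
r=n^{-9/7+\varepsilon}\asymp m_k^{-1/2},\qquad\bar r=n^{-29/28},\qquad s=n^{-3/14-\varepsilon/2}.
\]
We build all nine leading vectors $u_k$ from about $2n$ values.

Cut $[0,1]$ into equal bins of length $\sim n^{-1+\varepsilon/4}$. With probability tending to one, each bin contains at least $n_0=(1-o(1))n^{\varepsilon/4}$ entries of every $v_k$. Taking the first $n_0$ of each, form $n_0$ groups $(V_1,\dots,V_9)$ per bin, where $V_k$ is an entry of $v_k$. Given the bin memberships, these variables are independent and uniform on their bins.

Each group will receive two values $y_1,y_2$, within $\bar r$ of $V_1$ and $V_2$ respectively. The entry of $u_k$ corresponding to $V_k$ will be $y_1$ for $k=1,3,4,5$, and $y_2$ for $k=2,6,7,8,9$.

For $k=1,2$, take $s_k=n^{-2/7-\varepsilon}$, and take the entries of $u_k'$ from a grid of mesh $n^{-1+\varepsilon}$. A choice satisfying \eqref{e:rep} always exists. For $k\ge3$, take $s_k=s$. Then \eqref{e:rep} holds provided each entry of $u_k'$ is within $r/s$ of its \textit{target}
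\[
T_k(y)=y+(V_k-y)/s,
\]
where $y$ is the corresponding entry of $u_k$.

For $3\le k\le8$, take the entries of $u_k'$ from independent Poisson sets $\mathcal P_k$ of intensity $n^{1-\varepsilon}$ on $[-1,2]$. Say that $y$ \textit{serves} $V_k$ if $\mathcal P_k$ meets the window of radius $r/(4s)$ around $T_k(y)$. This has probability $\asymp n^{-1/14+\varepsilon/2}$. Values of $y$ spaced $r$ apart have disjoint windows. For $k=9$, the entries of $u_9'$ will be the values $y_1$ themselves.

\textit{Choosing $y_2$.} Cut $[0,1]$ into blocks of whole bins, each of length $\sim\bar r/(4s)$. A block holds $\asymp n^{5/28+\varepsilon/2}$ groups. The points $T_9(V_2)$ are independent across groups, and their laws are translates of one another by whole bins. Away from the ends of $[0,1]$, each block therefore contains asymptotically as many points $T_9(V_2)$ as points $V_1$.

In each block, form a bipartite graph between these two sets of points. Omit the $o(n)$ points $V_1$ that lie within $2\bar r$ of another. For a group on the left and a point $V_1'$ on the right, choose a fixed number $\asymp s\bar r/r=n^{1/28-3\varepsilon/2}$ of values $y$, spaced $r$ apart, with $|T_9(y)-V_1'|\le\bar r/2$. All of them lie within $\bar r$ of $V_2$. Join the two vertices if one of these values serves $V_6$, $V_7$ and $V_8$. Given all the groups, every edge has the same probability $\varpi\asymp n^{-5/28}$. The expected degrees are $\asymp n^{\varepsilon/2}$.

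The windows used by an edge lie within $\bar r$ of $V_1'+(V_k-V_9)/s$, for $k=6,7,8$. Two edges with a common left vertex thus use disjoint windows. Given all $V_1,V_2,V_9$, two edges with a common right vertex have overlapping windows with probability $O(s\bar r\,n^{1-\varepsilon/4})=o(\varpi)$. So the variance of each degree is of smaller order than its squared mean.

Deleting the vertices whose degree exceeds $1+o(1)$ times the mean removes a vanishing fraction of the edges. By K\"onig's edge-coloring theorem, the remaining graph has a matching that covers all but $o(n)$ vertices. Each matched edge determines $y_2$ for its left group.

\textit{Choosing $y_1$.} For the right group of a matched edge, consider $\asymp1/s$ values spaced $r$ apart and within $r/s$ of the left group's target $T_9(y_2)$. They lie within $\bar r$ of $V_1'$. Each independently serves $V_3',V_4',V_5'$ with probability $\asymp n^{-3/14+3\varepsilon/2}$. The expected number of successes is $\asymp n^{2\varepsilon}$. With probability tending to one, every matched group therefore has a success, which we take as its $y_1$.

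For the $o(n)$ entries not yet represented, set both latent entries equal to $v_{ik}$. Condition \eqref{e:rep} survives moving every value by at most $r$.

\textit{Cost.} The nine vectors $u_k$ and the vector $u_9'$ cost $1$ each. The other eight vectors cost $1-\varepsilon$ each. Placing the values $y_1$ and $y_2$ costs $2(\frac97-\varepsilon)$. Thus $Q=\frac{144}7-10\varepsilon+o(1)$, whereas
\[
\sum_k\frac{g_k}2+9=\frac{144}7-9\varepsilon+o(1).
\]
By Lemma~\ref{L:compare}, the true partition has posterior probability at most $n^{-\varepsilon n+o_P(n)}$. \qed

\section{Proof of Theorem~\ref{T:small}}\label{A:small}

Let $N=\lceil(np)^{1/3}\rceil$, and round $G_0$ to $N^{-1}\mathbb Z$. Require the first $O(N)$ atoms of $G$ to lie within $1/N$ of the grid points, with weights at least $1-1/n$ times those of the rounded law. Require also $\tau_0\le\tau\le\tau_0+1/(np)$ and, for $k\le K$, $w_k\ge(1-1/p)\pi_k$ and all $z_{ik}=1$. By \eqref{e:gem}, applied to both $w$ and $\phi$, this has prior probability $e^{-O(N\log n)}$. Convexity of relative entropy shows that the divergence of the true law of $\X$ from $\bar f$ is $O(N\log n+np/N^2)=o(n)$. Their density ratio is therefore at most $e^{o_P(n)}$.

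For columns $j\ne j'$, let $S_{jj'}$ be the average over the row pairs of
\[
\operatorname{sign}(x_{ij}-x_{i'j})\operatorname{sign}(x_{ij'}-x_{i'j'}).
\]
Given the true allocations, the terms are i.i.d. Their mean is $0$ across clusters and a constant $s_0>0$ within clusters. Call $\X$ regular if every $S_{jj'}$ is within $s_0/5$ of $0$ or $s_0$, and at least one is near $s_0$. Since $p>K$, with probability tending to one $\X$ is regular and thresholding at $s_0/2$ gives the true partition.

Under $\Pi$, given $\bc$, $G$, $\xi$ and the variances, the terms are again i.i.d. Their mean is $0$ across clusters and a common value $s_1$ within clusters. Except with probability $p^2e^{-cn}$, every $S_{jj'}$ is within $s_0/5$ of its mean. If $\X$ is also regular, every pair near $s_0$ must be co-clustered. This forces $s_1\ge3s_0/5$, so no co-clustered pair is near $0$. Hence $\bc$ is the thresholded partition. Multiplying the exceptional probability $p^2e^{-cn}$ by the density ratio completes the proof. \qed

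\end{document}
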